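\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)}}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\CC}[1]{CC_{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ran}{ran}
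\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Pro}{P}
\DeclareMathOperator{\R}{R}

\begin{document}
\title{\sffamily On the properness of circumcenter mappings\\ without a common fixed point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Bauschke, Ouyang, and Wang proved that compositions of reflectors in closed affine subspaces with a common point induce proper circumcenter mappings. We replace the common point by the weaker condition that the subspaces have zero gap. This condition is necessary and sufficient for the limiting form of their projection formula, and also for properness with arbitrary isometries fixing the subspaces. Properness for the reflectors alone forces zero gap if there are two subspaces or if the space is finite-dimensional. For three or more subspaces, in every infinite-dimensional Hilbert space, it does not. Finally, we give a finite-dimensional criterion for affine combinations of compositions of reflectors to induce a proper mapping whenever the gap is zero.
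\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 47H09; Secondary 41A50, 46C05, 20C07.

\noindent{\bfseries Keywords:} affine subspace, circumcenter mapping, gap, isometry, properness, reflector, von Neumann dimension.}

\section{Introduction}
Our standing assumption is that
\[
\boxed{\ \HH\text{ is a real Hilbert space}\ }
\]
whose inner product and norm are written $\innp{\cdot,\cdot}$ and $\norm{\cdot}$. Given a nonempty finite set $\cS$ of operators on $\HH$, put $\cS(x)=\{Tx\mid T\in\cS\}$. The \emph{circumcenter mapping} $\CC{\cS}$ of \cite{BOW} sends $x$ to the point of $\aff\cS(x)$ that is equidistant from all points of $\cS(x)$, if there is one. It is \emph{proper} if this point exists for every $x\in\HH$. We also fix $m\geq1$ and suppose that
\[
\boxed{\ U_1,\dots,U_m\text{ are nonempty closed affine subspaces of }\HH,\text{ possibly with no common point.}\ }
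\]
Their \emph{gap} is
\[
\delta=\inf_{u\in\HH}\Big(\sum_{i=1}^m d(u,U_i)^2\Big)^{1/2},
\]
and $\Omega$ denotes the set of all finite compositions of the reflectors $\R_{U_1},\dots,\R_{U_m}$, including $\Id$.

The main theorem of Bauschke, Ouyang, and Wang \cite[Theorem~4.3]{BOW} states that if $\bigcap_iU_i\neq\varnothing$ and $\Id\in\cS\subseteq\Omega$, then $\CC{\cS}$ is proper and
\begin{equation}\label{e:old}
(\forall x\in\HH)\big(\forall u\in\textstyle\bigcap_iU_i\big)\quad \CC{\cS}x=\Pro_{\aff\cS(x)}u .
\end{equation}

\emph{Our aim is to remove the common point from this theorem and to determine how far its hypotheses can be weakened.}

The theorem grew out of the circumcentered methods of Behling, Bello Cruz, and Santos \cite{BCS1,BCS2}. It was extended in \cite[Theorem~3.3]{BOWiso} to isometries with a common fixed point, and Liao \cite[Remark~8]{Liao} observed that the argument also applies to reflectors in two closed convex cones. Ouyang \cite{Ouyang} studied properness on subsets of $\HH$. All these global results start from one point that is equidistant from $\cS(x)$ for every $x$, and project it onto $\aff\cS(x)$. For disjoint subspaces, \cite[Section~6.1]{BOW} gives an improper example. We know of no earlier general properness theorem in that case, and of no general converse.

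The results are arranged as follows. Section~\ref{s:aux} gathers tools. In Section~\ref{s:zero} we prove that $\delta=0$ implies properness, and we replace \eqref{e:old} by an error bound valid for all $u\in\HH$ (Theorem~\ref{t:suff}). This contains the results on reflectors, isometries, and cones quoted above. Theorem~\ref{t:main} shows that $\delta=0$ is the exact hypothesis for this statement. For two subspaces, $\delta=0$ is equivalent to the properness of a single mapping induced by four operators (Theorem~\ref{t:two}). In Section~\ref{s:pos} we prove that the equivalence
\begin{equation}\label{e:equiv}
\delta=0\quad\Longleftrightarrow\quad \CC{\cS}\text{ is proper for every }\cS\subseteq\Omega
\end{equation}
holds for all $m$-tuples of subspaces of $\HH$ if and only if $m\leq2$ or $\dim\HH<\infty$ (Theorem~\ref{t:dich}). The construction behind this result relies on a theorem of Linnell \cite{Linnell}. Section~\ref{s:aff} passes from $\Omega$ to $\aff\Omega$, where \cite{BOW} found both proper and improper instances. We give a necessary and sufficient test, which for two subspaces takes place in $\RR^2$.

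As for notation, $\Pro_C$ and $\R_C=2\Pro_C-\Id$ are the projector and the reflector of a nonempty closed convex set $C$. We write $\Omega(F_1,\dots,F_m)$ for the set of finite compositions of operators $F_1,\dots,F_m$, including $\Id$. The letter $\cS$ always denotes a nonempty finite set. Otherwise we follow \cite{BC}.

\section{Auxiliary results}\label{s:aux}

\subsection{Affine subspaces and their gap}
Let $N_i=(U_i-U_i)^\perp$ be the \emph{normal space} of $U_i$. Put $Q_i=\Pro_{N_i}$ and $\bN=N_1\times\dots\times N_m$, and define
\[
B\colon\bN\to\HH\colon (v_1,\dots,v_m)\mapsto v_1+\dots+v_m,\qquad\text{so that}\qquad B^*x=(Q_1x,\dots,Q_mx).
\]
The \emph{residual} of $x\in\HH$ is
\[
r(x)=(x-\Pro_{U_i}x)_{i=1}^m=B^*x+b,\qquad\text{where } b=r(0)\in\bN .
\]
Conversely, any closed linear subspaces $N_i$ and any $b\in\bN$ arise in this way, from $U_i=-b_i+N_i^\perp$. The reflector $\R_{U_i}$ is an affine isometric involution with linear part $\Id-2Q_i$.

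\begin{lemma}\label{l:gap}
We have $\delta=\norm{\Pro_{\ker B}b}$. Hence $\delta=0$ if and only if $b\in\overline{\ran}\,B^*$, whereas $\bigcap_iU_i\ne\varnothing$ if and only if $b\in\ran B^*$.
\end{lemma}
\begin{proof}
By definition, $\delta=\inf_x\norm{B^*x+b}$ is the distance from $b$ to $\overline{\ran}\,B^*=(\ker B)^\perp$. The common points of the $U_i$ are the zeros of $r$.
\end{proof}

In the theory of affine isometric actions, zero gap corresponds to the existence of almost fixed points, and $\ker B$ to the harmonic cocycles; see, e.g., \cite{CS}.

\subsection{Circumcenters}
A nonempty finite set $K$ has at most one \emph{circumcenter} $CC(K)$, that is, a point of $\aff K$ equidistant from all points of $K$ \cite[Proposition~3.3]{BOWfin}. The projection step in the next proof is the one used in \cite{BCS1,BOW}.

\begin{lemma}\label{l:circ}
Let $K=\{y_1,\dots,y_q\}\subseteq\HH$, with repetitions allowed, and set
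\[
\varphi_K(u)=\max_{j,k}\big|\norm{y_j-u}^2-\norm{y_k-u}^2\big|.
\]
The following are equivalent:
\begin{enumerate}
\item $CC(K)$ exists.
\item $\inf_{u\in\HH}\varphi_K(u)=0$.
\item If $\mu\in\RR^q$, $\sum_j\mu_j=0$, and $\sum_j\mu_jy_j=0$, then $\sum_j\mu_j\norm{y_j}^2=0$.
\end{enumerate}
In this case there is $\kappa\geq0$ such that $\norm{\Pro_{\aff K}u-CC(K)}\leq\kappa\,\varphi_K(u)$ for every $u\in\HH$.
\end{lemma}
\begin{proof}
(i)$\Rightarrow$(ii): Take $u=CC(K)$.

(ii)$\Rightarrow$(iii): For such $\mu$ and every $u$, we have $\sum_j\mu_j\norm{y_j}^2=\sum_j\mu_j(\norm{y_j-u}^2-\norm{y_1-u}^2)$.

(iii)$\Rightarrow$(i): Consider the linear subspace $L=\{(2\innp{y_j,u}+t)_j\mid u\in\HH,\ t\in\RR\}$ of $\RR^q$. Condition (iii) says that $(\norm{y_j}^2)_j\in L^{\perp\perp}=L$. Hence some $u$ is equidistant from the $y_j$. By Pythagoras, so is $\Pro_{\aff K}u$.

Finally, let $p=CC(K)$ and $D=\spn(K-K)$. Then $\Pro_{\aff K}u-p=\Pro_D(u-p)$ and
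\[
\varphi_K(u)=2\max_{j,k}|\innp{\Pro_D(u-p),y_j-y_k}|.
\]
The bound follows because $v\mapsto\max_{j,k}|\innp{v,y_j-y_k}|$ is a norm on the finite-dimensional space $D$.
\end{proof}

\subsection{Words and von Neumann dimension}\label{ss:words}
This subsection is needed only in Sections~\ref{s:pos} and~\ref{s:aff}. The group
\[
G_m=\langle s_1,\dots,s_m\mid s_1^2=\dots=s_m^2=1\rangle
\]
acts on $\HH$ by $s_ix=\R_{U_i}x$. The linear parts form an orthogonal representation $\pi$, which we extend to the group algebra $\RR[G_m]$ and, entrywise, to matrices over it. With $f_i=(1-s_i)/2$, we have $f_i^2=f_i$ and $\pi(f_i)=Q_i$.

Put $G=G_3$. The words of even length form a free subgroup of index two. We may therefore fix a decreasing sequence $(\Gamma_k)$ of normal subgroups of finite index in $G$ that consist of even words and have trivial intersection. Let $\lambda$ be the left regular representation on $\ell^2(G;\mathbb{C})$, and let $\lambda_k$ be the one on $\RR^{G/\Gamma_k}$. For a matrix $M$ over $\RR[G]$ with three columns, the \emph{von Neumann dimension} of $\ker\lambda(M)\subseteq\ell^2(G;\mathbb C)^3$ is
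\[
\nu(M)=\sum_{j=1}^3\innp{\Pro_{\ker\lambda(M)}e_j,e_j}\in[0,3],
\]
where $e_j$ is the indicator function of $1\in G$, placed in the $j$th coordinate.

\begin{fact}\label{f:dim}
Let $M$ and $M'$ be matrices over $\RR[G]$ with three columns.
\begin{enumerate}
\item {\rm\cite[Theorem~1.12]{Lueck}} If $\ker\lambda(M)\subseteq\ker\lambda(M')$, then $\nu(M)\leq\nu(M')$, with equality only if the kernels coincide.
\item {\rm(Linnell \cite{Linnell}; see \cite[Theorem~10.19]{Lueck})} $2\nu(M)$ is an integer.
\item {\rm(Kazhdan's inequality; cf.\ \cite{Lueck94})} $\nu(M)\geq\limsup_k\dim\ker\lambda_k(M)/[G:\Gamma_k]$.
\end{enumerate}
\end{fact}

Linnell's theorem applies in (ii) because $G$ is free-by-finite and its finite subgroups have order at most two. Item (iii) is often stated for integer coefficients, so we recall why real ones are allowed. Consider the sum of the spectral measures of $\lambda(M)^*\lambda(M)$ at $e_1,e_2,e_3$, and the eigenvalue counting measures of $\lambda_k(M)^*\lambda_k(M)$ divided by $[G:\Gamma_k]$. They are supported in a common compact interval, and their moments of any fixed order agree for large $k$. Thus the latter converge weakly to the former, and (iii) follows because $\{0\}$ is closed.

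\section{Circumcenter mappings and the zero gap condition}\label{s:zero}

\subsection{Proper circumcenter mappings}

\begin{definition}
An operator $F\colon\HH\to\HH$ is \emph{centered on} a closed affine subspace $U$ if
\[
(\forall y\in\HH)(\forall z\in U)\quad\norm{Fy-z}=\norm{y-z}.
\]
\end{definition}

Every isometry that fixes $U$ pointwise is centered on $U$. This includes $\R_V$ for each closed affine subspace $V\supseteq U$. If $C$ is a closed convex set such that $C-z$ is a cone for every $z\in U$, then $\R_C$ is also centered on $U$, because $\innp{y-\Pro_Cy,\Pro_Cy-z}=0$.

\begin{theorem}\label{t:suff}
Assume that $\delta=0$, that $F_i$ is centered on $U_i$ for each $i$, and that $\cS\subseteq\Omega(F_1,\dots,F_m)$. Then:
\begin{enumerate}
\item $\CC{\cS}$ is proper.
\item For every $x\in\HH$ there is $\kappa\geq0$ such that
\[
(\forall u\in\HH)\quad\norm{\CC{\cS}x-\Pro_{\aff\cS(x)}u}\leq\kappa\max_id(u,U_i).
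\]
\item If $\max_id(u_k,U_i)\to0$, then $\CC{\cS}x=\lim_k\Pro_{\aff\cS(x)}u_k$ for every $x\in\HH$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $y,u\in\HH$. Expanding both squares about $\Pro_{U_i}u$ gives
\[
\big|\norm{F_iy-u}^2-\norm{y-u}^2\big|=2\big|\innp{u-\Pro_{U_i}u,F_iy-y}\big|\leq2\norm{F_iy-y}\,d(u,U_i).
\]
The factor $\norm{F_iy-y}$ does not depend on $u$. Fix $x$, write each $T\in\cS$ as a composition of the $F_i$, and add these estimates along the composition. We obtain a constant $c$, independent of $u$, such that
\[
\varphi_{\cS(x)}(u)\leq c\max_id(u,U_i).
\]
Since $\delta=0$, Lemma~\ref{l:circ} yields (i) and (ii). Item (iii) follows from (ii).
\end{proof}

For $u\in\bigcap_iU_i$, item (ii) reduces to \eqref{e:old}. Taking $U_1=\dots=U_m=\{z\}$, where $z$ is a common fixed point or a common apex, we recover \cite[Theorem~3.3]{BOWiso} and the result for cones. The new cases include ill-posed linear equations.

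\begin{example}\label{x:ill}
Let $A\colon\mathcal X\to\mathcal Y$ be a bounded linear operator between Hilbert spaces, and let $c\in\overline{\ran}\,A\smallsetminus\ran A$. In $\HH=\mathcal X\times\mathcal Y$, let $U_1$ be the graph of $A$ and let $U_2=\mathcal X\times\{c\}$. Then $U_1\cap U_2=\varnothing$ and $\delta=0$. Hence $\CC{\cS}$ is proper for every $\cS\subseteq\Omega$.
\end{example}

\subsection{Improper circumcenter mappings}

\begin{proposition}\label{p:closed}
Assume that $N=N_1+\dots+N_m$ is closed, as it is when $\dim\HH<\infty$. Let $\Id\in\cS\subseteq\Omega$, and suppose that for each $i$ there is $T\in\cS$ with $\R_{U_i}T\in\cS$. If $\bigcap_iU_i=\varnothing$, then $\CC{\cS}$ is improper.
\end{proposition}
\begin{proof}
Put $q=\card\cS$ and $M=\frac1q\sum_{T\in\cS}T$. Denote the linear parts of $T$ and $M$ by $L_T$ and $L$. Let $v\in N$ and $\omega=\max_{T\in\cS}\norm{L_Tv-v}$. Since the $L_T$ are isometries and $\Id\in\cS$,
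\[
\norm v^2-\norm{Lv}^2=\frac1q\sum_{T\in\cS}\norm{L_Tv-Lv}^2\geq\frac{\omega^2}{4q}.
\]
If $T$ and $\R_{U_i}T$ belong to $\cS$, then
\[
2\norm{Q_iv}\leq\norm{(\Id-2Q_i)(v-L_Tv)}+\norm{(\Id-2Q_i)L_Tv-v}\leq2\omega.
\]
Therefore $\norm{B^*v}^2\leq4qm(\norm v^2-\norm{Lv}^2)$. As $N=\ran B$ is closed, $B^*$ is bounded below on $N$, and so $\norm{L|_N}<1$. Moreover, $M(N)\subseteq N$ because $\R_{U_i}y-y\in N$ for all $y$. By the contraction principle, $M$ has a fixed point $x$.

Suppose that $p=\CC{\cS}x$ exists. The point $x$ belongs to $\cS(x)$ and is the mean of the points $Tx$. Hence
\[
\norm{x-p}^2=\frac1q\sum_{T\in\cS}\norm{Tx-p}^2=\norm{x-p}^2+\frac1q\sum_{T\in\cS}\norm{Tx-x}^2 .
\]
Thus every element of $\cS$ fixes $x$. Choosing $T$ with $T,\R_{U_i}T\in\cS$, we get $\R_{U_i}x=\R_{U_i}Tx=x$ for each $i$. This contradicts $\bigcap_iU_i=\varnothing$.
\end{proof}

The hypothesis on $\cS$ holds for $\{\Id,\R_{U_1},\dots,\R_{U_m}\}$ and for $\{\Id,\R_{U_1},\R_{U_2}\R_{U_1},\dots,\R_{U_m}\cdots\R_{U_1}\}$. In particular, the circumcentered-reflection operator of \cite{BCS2} is defined on all of $\RR^n$ exactly when the subspaces meet.

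\begin{corollary}
Fix $N_1,\dots,N_m$. There are subspaces with these normal spaces and with no common point, such that $\CC{\cS}$ is proper for every $\cS\subseteq\Omega$, if and only if $N_1+\dots+N_m$ is not closed.
\end{corollary}
\begin{proof}
If the sum is closed, apply Proposition~\ref{p:closed}. Otherwise $\ran B^*$ is not closed, by the closed range theorem. Choose $b\in\overline{\ran}\,B^*\smallsetminus\ran B^*$ and apply Lemma~\ref{l:gap} and Theorem~\ref{t:suff}.
\end{proof}

\subsection{Characterizations of zero gap}

We can now show that the hypothesis of Theorem~\ref{t:suff} cannot be weakened.

\begin{theorem}\label{t:main}
The following are equivalent:
\begin{enumerate}
\item $\delta=0$.
\item Whenever $F_i$ is centered on $U_i$ for each $i$, $\CC{\cS}$ is proper for every $\cS\subseteq\Omega(F_1,\dots,F_m)$.
\item Whenever $F_i$ is an isometry fixing $U_i$ pointwise for each $i$, $\CC{\{\Id,F_1,\dots,F_m\}}$ is proper.
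\item There is a sequence $(u_k)$ in $\HH$ such that, for every $\cS\subseteq\Omega$ and every $x\in\HH$, the point $\CC{\cS}x$ exists and equals $\lim_k\Pro_{\aff\cS(x)}u_k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{t:suff} shows that (i) implies (ii) and (iv). Clearly (ii) implies (iii).

(iii)$\Rightarrow$(i): Suppose that $\delta>0$. By Lemma~\ref{l:gap}, there is $v\in\ker B$ with $\innp{b,v}\neq0$. The closed affine subspaces $V_i=\{y\mid\innp{y+b_i,v_i}=0\}$ contain the respective $U_i$. Adding their equations shows that they have no common point. Their normal spaces $\RR v_i$ have a closed sum. By Proposition~\ref{p:closed}, (iii) fails for $F_i=\R_{V_i}$.

(iv)$\Rightarrow$(i): Let $v\in\ker B$. Fix $i$ and $a\in U_i$, and take $\cS=\{\Id,\R_{U_i}\}$ and $x=a+v_i$. Then $\cS(x)=\{a\pm v_i\}$ and $\CC{\cS}x=a$, so (iv) gives
\[
\innp{u_k-\Pro_{U_i}u_k,v_i}=\innp{u_k-a,v_i}\to0 .
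\]
Summing over $i$ yields $\innp{b,v}=\innp{r(u_k),v}\to0$. Hence $b\perp\ker B$, and $\delta=0$ by Lemma~\ref{l:gap}.
\end{proof}

For two subspaces, the gap is detected by one mapping, namely that of \cite[Example~4.11]{BOW}.

\begin{theorem}\label{t:two}
Assume that $m=2$, and set $\cS_4=\{\Id,\R_{U_1},\R_{U_2},\R_{U_2}\R_{U_1}\}$. Then
\[
\delta=0\quad\Longleftrightarrow\quad\CC{\cS}\text{ is proper for every }\cS\subseteq\Omega\quad\Longleftrightarrow\quad\CC{\cS_4}\text{ is proper}.
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{t:suff}, it suffices to show that $\CC{\cS_4}$ is improper when $\delta>0$. Here $\ker B=\{(v,-v)\mid v\in N_1\cap N_2\}$. Lemma~\ref{l:gap} thus provides $v\in N_1\cap N_2$ such that the constant values $\alpha_1$ and $\alpha_2$ of $\innp{\cdot,v}$ on $U_1$ and $U_2$ differ. For $a\in U_1$,
\[
\cS_4(a+v)=\{a+v,\ a-v,\ \R_{U_2}a-v,\ \R_{U_2}a+v\}.
\]
A point $p$ equidistant from the first two points satisfies $\innp{p,v}=\alpha_1$. A point equidistant from the last two satisfies $\innp{p,v}=\innp{\R_{U_2}a,v}=2\alpha_2-\alpha_1$. No point satisfies both.
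\end{proof}

The usual sets of three operators obey a different rule.

\begin{proposition}\label{p:three}
Let $\cS=\{\Id,\R_{U_1},\R_{U_2}\}$ or $\cS=\{\Id,\R_{U_1},\R_{U_2}\R_{U_1}\}$. Then $\CC{\cS}$ is improper if and only if the distance between $U_1$ and $U_2$ is positive and attained.
\end{proposition}
\begin{proof}
The second set evaluated at $x$ is the first evaluated at $\R_{U_1}x$, so we treat only the first. The set $\cS(x)$ has no circumcenter exactly when it consists of three distinct collinear points. This is equivalent to $x,\Pro_{U_1}x,\Pro_{U_2}x$ being distinct and collinear. In that case $0\neq\Pro_{U_1}x-\Pro_{U_2}x\in N_1\cap N_2$, so by Pythagoras the two projections realize the distance between $U_1$ and $U_2$. Conversely, if distinct points $a_1\in U_1$ and $a_2\in U_2$ realize that distance, then $x=(a_1+a_2)/2$ satisfies $\Pro_{U_i}x=a_i$ for $i=1,2$.
\end{proof}

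For instance, take $U_1,U_2$ from Example~\ref{x:ill}. The distance between $U_1\times\{0\}$ and $U_2\times\{1\}$ in $\HH\times\RR$ equals $1$ and is not attained. For this pair, both mappings in Proposition~\ref{p:three} are proper, while $\CC{\cS_4}$ is improper.

\section{Proper circumcenter mappings with a positive gap}\label{s:pos}

We now construct three subspaces for which \eqref{e:equiv} fails. A \emph{configuration} is a real Hilbert space together with three nonempty closed affine subspaces. Each configuration has its own $\bN$, $B$, $r$, $\pi$, $\delta$, and action of $G=G_3$. Given finitely or countably many configurations whose residuals at $0$ are square summable, we form their \emph{direct sum} from the direct sums of the spaces, of the normal spaces, and of these residuals. The action of $G$ and the maps $B$, $r$, $\pi$ then operate summand by summand.

By Lemma~\ref{l:circ}(iii), we must control every affine relation among the points of every orbit. We encode such a relation by a matrix. One configuration will exclude all relations whose matrix has large rank. A second will supply the positive gap, and in it the remaining relations will be compatible with Lemma~\ref{l:circ}(iii).

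\subsection{Affine relations in an orbit}
Set
\[
\boxed{\ \mathcal Z=\big\{(z_{ij})_{i,j=1}^3\ \big|\ z_{ij}\in f_i\,\RR[G]\,f_j\big\}.\ }
\]
For $Z\in\mathcal Z$, in any configuration, $\pi(Z)$ vanishes on $\bN^\perp$ and takes its values in $\bN$.

\begin{lemma}\label{l:rel}
Let $\ell=\sum_g\ell_g\,g\in\RR[G]$ satisfy $\sum_g\ell_g=0$. Then there is $Z\in\mathcal Z$, with entries summing to $\ell$, such that for every point $x$ of every configuration:
\begin{enumerate}
\item $\sum_g\ell_g\,gx=B\pi(Z)r(x)$.
\item If $\pi(Z)r(x)=0$, then $\sum_g\ell_g\norm{gx}^2=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $I$ be the ideal of elements of $\RR[G]$ with coefficient sum $0$. Telescoping $1-g$ along a word for $g$, from either end, shows that $I=\sum_if_i\RR[G]=\sum_j\RR[G]f_j$. Write $\ell=\sum_i\ell^i$ with $\ell^i=f_i\ell^i$. Since $\ell^i\in I$, we can write $\ell^i=\sum_ja_{ij}f_j$. Set $z_{ij}=f_ia_{ij}f_j$, so that $\ell^i=\sum_jz_{ij}$.

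(i): For $c\in I$, put $c\cdot x=\sum_gc_g\,gx$. The translation parts cancel because $\sum_gc_g=0$, so $(ac)\cdot x=\pi(a)(c\cdot x)$ for all $a\in\RR[G]$. Moreover, $f_j\cdot x=x-\Pro_{U_j}x$ and $z_{ij}=z_{ij}f_j$. Hence $\ell^i\cdot x$ is the $i$th component of $\pi(Z)r(x)$. Now sum over $i$.

(ii): Let $u\in U_i$. From $s_i\ell^i=-\ell^i$ we get $\ell^i_{s_ig}=-\ell^i_g$, while $\norm{s_igx-u}=\norm{gx-u}$. Therefore
\[
0=\sum_g\ell^i_g\norm{gx-u}^2=\sum_g\ell^i_g\norm{gx}^2-2\innp{\ell^i\cdot x,u}.
\]
By assumption, $\ell^i\cdot x=0$ for each $i$. Summing over $i$ finishes the proof.
\end{proof}

\begin{definition}
For $h\geq1$, let $\mathcal B_h$ be the set of orthogonal representations $\pi$ of $G$ on $\RR^{2h}$ such that each $\pi(f_i)$ has rank $h$. A matrix $Z\in\mathcal Z$ is \emph{$h$-large} if $\rank\pi(Z)>h$ for some $\pi\in\mathcal B_h$. It is \emph{large} if it is $h$-large for some $h$.
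\end{definition}

An element of $\mathcal B_h$ amounts to an arbitrary triple $(Q_1,Q_2,Q_3)$ of orthogonal projectors of rank $h$. Thus $\mathcal B_h$ is a product of three Grassmannians, and in particular a connected real-analytic manifold.

\subsection{A configuration without large relations}

\begin{lemma}\label{l:block}
Let $\mathcal V$ be a finite-dimensional subspace of $\mathcal Z$, let $\mathcal K\subseteq\mathcal V$ be a nonempty compact set of $h$-large matrices, and let $\rho,\eta>0$. Then there is a finite-dimensional configuration in which $B$ is injective, $\norm{r(0)}=\eta$, and
\begin{equation}\label{e:block}
\pi(Z)r(x)\neq0\quad\text{whenever }Z\in\mathcal K\text{ and }\norm x\leq\rho.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: choice of linear parts.} Let $D$ be the dimension of the space of homogeneous polynomials of degree $h+1$ on $\mathcal V$. Put
\[
\sigma=\frac{\eta}{\sqrt{3hD}},\qquad\varepsilon=\frac{\sigma}{4\rho},\qquad
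\mathcal O=\big\{\pi\in\mathcal B_h\ \big|\ \norm{Q_2-Q_1}<\varepsilon,\ \norm{Q_3-Q_1}<\varepsilon\big\}.
\]
The set $\mathcal O$ is nonempty and open in $\mathcal B_h$. Each minor of order $h+1$ of $\pi(Z)$ is analytic in $\pi$, and is a homogeneous polynomial of degree $h+1$ in $Z\in\mathcal V$. Choose $\pi_1,\dots,\pi_D\in\mathcal O$, with repetitions allowed, whose minors span the same space of polynomials as the minors of all $\pi\in\mathcal O$. If $Z\in\mathcal K$, then some minor at $Z$ is a nonzero analytic function on $\mathcal B_h$, and so it does not vanish identically on $\mathcal O$. Consequently,
\begin{equation}\label{e:some}
(\forall Z\in\mathcal K)(\exists k\in\{1,\dots,D\})\quad\rank\pi_k(Z)>h .
\end{equation}

\emph{Step 2: choice of translations.} Let $\bN_k$ and $B_k$ be associated with $\pi_k$, and choose an orthonormal basis $(b^{k,t})_{t=1}^{3h}$ of $\bN_k$. For each pair $(k,t)$, take the configuration in $\RR^{2h}$ with linear part $\pi_k$ and residual $y\mapsto B_k^*y+\sigma b^{k,t}$. The direct sum of these $3hD$ configurations satisfies $\norm{r(0)}=\eta$. We claim that it satisfies \eqref{e:block}.

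Suppose instead that $\pi(Z)r(x)=0$, where $Z\in\mathcal K$, $x=(x^{k,t})$, and $\norm x\leq\rho$. Fix $k$ as in \eqref{e:some}. Define a linear map $C\colon\bN_k\to\RR^{2h}$ by $Cb^{k,t}=-x^{k,t}/\sigma$. Then $\norm C\leq\rho/\sigma$, and
\begin{equation}\label{e:factor}
\pi_k(Z)=\pi_k(Z)B_k^*C\quad\text{on }\bN_k .
\end{equation}
Hence $\pi_k(Z)B_k^*(\Id-CB_k^*)=0$. If $v$ lies in the $h$-dimensional space $\ker\pi_k(f_1)$, then $\norm{B_k^*v}\leq2\varepsilon\norm v$ because $\pi_k\in\mathcal O$, and thus $\norm{CB_k^*v}\leq\norm v/2$. So $\Id-CB_k^*$ is injective on that space, and the kernel of $\pi_k(Z)B_k^*$ has dimension at least $h$. Since $\pi_k(Z)$ vanishes on $\bN_k^\perp$, \eqref{e:factor} gives
\[
\rank\pi_k(Z)\leq\rank\big(\pi_k(Z)B_k^*\big)\leq h,
\]
contrary to the choice of $k$.

\emph{Step 3: making $B$ injective.} Denote the space, the normal spaces, and the residual at $0$ of the configuration from Step~2 by $E$, $N_i$, and $b$. For $\tau\in[0,1]$, define linear isometries
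\[
J_i^\tau\colon N_i\to E\oplus N_1\oplus N_2\oplus N_3
\]
by letting $J_i^\tau v$ have the component $(\cos\tau)v$ in $E$, the component $(\sin\tau)v$ in the summand $N_i$, and zero elsewhere. Consider the configuration with normal spaces $J_i^\tau N_i$ whose residual at $0$ is $(J_i^\tau b_i)_i$. This residual has norm $\eta$. Both it and the projectors $J_i^\tau(J_i^\tau)^*$ depend continuously on $\tau$.

For $\tau=0$ we obtain the configuration from Step~2, plus a summand on which $G$ acts trivially. So \eqref{e:block} holds for $\tau=0$. Since $\mathcal K$ and the ball of radius $\rho$ are compact, it holds for all small $\tau>0$. For such $\tau$, the last three components of the equation $\sum_iJ_i^\tau v_i=0$ give $v_1=v_2=v_3=0$. Hence $B$ is injective.
\end{proof}

We next add up infinitely many of these blocks. Direct sums of finite-dimensional pieces with small displacements and distant solutions go back to Edelstein's fixed-point-free isometry \cite{Edel}.

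\begin{proposition}\label{p:X}
There is a configuration in a separable space $\mathcal X$ such that $B\pi(Z)r(x)\neq0$ for every large $Z\in\mathcal Z$ and every $x\in\mathcal X$.
\end{proposition}
\begin{proof}
The space $\mathcal Z$ is a countable union of finite-dimensional subspaces. In each of them, the $h$-large matrices form an open set, and hence a countable union of compact sets. We can therefore find a sequence $(\mathcal K_n)_{n\geq1}$ of sets as in Lemma~\ref{l:block} such that every large matrix belongs to infinitely many $\mathcal K_n$. Apply that lemma to $\mathcal K_n$ with $\rho=n$ and $\eta=2^{-n}$, and let $\mathcal X$ be the direct sum of the resulting configurations.

Given $x\in\mathcal X$ and a large $Z$, choose $n\geq\norm x$ with $Z\in\mathcal K_n$. The component of $\pi(Z)r(x)$ in the $n$th summand is nonzero by \eqref{e:block}. As $B$ is injective in that summand, $B\pi(Z)r(x)\neq0$.
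\end{proof}

\subsection{A configuration with a positive gap}

\begin{proposition}\label{p:Y}
There is a configuration in a separable space $\mathcal Y$ with $\delta>0$ and the following property. If $Z\in\mathcal Z$ is not large and the sum of its entries is nonzero, then $\ker\big(B\pi(Z)\big)=\ker\pi(Z)$.
\end{proposition}
\begin{proof}
Regard $\mathcal Y=\ell^2(G;\mathbb C)$ as a real Hilbert space, and let $N_i=\ran\lambda(f_i)$, so that $\pi=\lambda$.

The projector onto $\ker\lambda(f_i)$ is $\lambda((1+s_i)/2)$, whence $\nu(\diag(f_1,f_2,f_3))=3/2$. On the other hand, Fact~\ref{f:dim}(iii) shows that $\nu(M)\geq2$ for every $M$ with a single row, and in particular for the row $(f_1,f_2,f_3)$. The kernel of this row is therefore strictly larger than that of the diagonal matrix. If $\xi$ belongs to the former kernel but not to the latter, then $b=(\lambda(f_i)\xi_i)_i$ is a nonzero element of $\ker B$. Take it as the residual at $0$. By Lemma~\ref{l:gap}, $\delta=\norm b>0$.

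Now let $Z$ be as in the statement. Each $s_i$ acts on $G/\Gamma_k$ as an involution without fixed points. Hence $[G:\Gamma_k]=2h_k$ for an integer $h_k$, and $\lambda_k\in\mathcal B_{h_k}$. Since $Z$ is not large, $\dim\ker\lambda_k(Z)\geq6h_k-h_k$. Fact~\ref{f:dim}(iii) gives
\[
\nu(Z)\geq5/2 .
\]
Let $M=(1,1,1)Z$, so that $\lambda(M)=B\lambda(Z)$. This row is nonzero, because its entries have a nonzero sum. Thus $\lambda(M)\neq0$, and $\nu(M)<3$ by Fact~\ref{f:dim}(i). Fact~\ref{f:dim}(ii) improves this to
\[
\nu(M)\leq5/2 .
\]
Since $\ker\lambda(Z)\subseteq\ker\lambda(M)$, the two kernels coincide by Fact~\ref{f:dim}(i).
\end{proof}

Together, the two configurations yield the main result of this section.

\begin{theorem}\label{t:dich}
The equivalence \eqref{e:equiv} holds for all nonempty closed affine subspaces $U_1,\dots,U_m$ of $\HH$ if and only if $m\leq2$ or $\dim\HH<\infty$.
\end{theorem}
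\begin{proof}
The implication ``$\Rightarrow$'' in \eqref{e:equiv} always holds, by Theorem~\ref{t:suff}. Its converse is trivial for $m=1$. It follows from Theorem~\ref{t:two} for $m=2$, and from Proposition~\ref{p:closed} when $\dim\HH<\infty$.

Now form the direct sum $\HH_0=\mathcal X\oplus\mathcal Y$ of the configurations in Propositions~\ref{p:X} and~\ref{p:Y}. Its gap is at least the gap in $\mathcal Y$, and so it is positive. We show that every nonempty finite subset of the orbit of a point $w=(x,y)\in\HH_0$ has a circumcenter. By Lemma~\ref{l:circ}(iii), it suffices to prove that $\sum_g\ell_g\norm{gw}^2=0$ whenever $\ell\in\RR[G]\smallsetminus\{0\}$ satisfies
\[
\sum_g\ell_g=0\qquad\text{and}\qquad\sum_g\ell_g\,gw=0.
\]
Choose $Z$ for $\ell$ as in Lemma~\ref{l:rel}. By item (i) of that lemma,
\[
B\pi(Z)r(x)=0\ \text{ in }\mathcal X\qquad\text{and}\qquad B\pi(Z)r(y)=0\ \text{ in }\mathcal Y .
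\]
By Proposition~\ref{p:X}, $Z$ is not large. Proposition~\ref{p:Y} then gives $\pi(Z)r(y)=0$. We also have $\pi(Z)r(x)=0$, because $B$ is injective in every summand of $\mathcal X$. Thus $\pi(Z)r(w)=0$, and Lemma~\ref{l:rel}(ii) gives the required identity. Hence, in $\HH_0$, the mapping $\CC{\cS}$ is proper for every $\cS\subseteq\Omega$.

Finally, let $m\geq3$ and $\dim\HH=\infty$. Identify the separable space $\HH_0$ with a closed subspace of $\HH$. Replace each of its three subspaces $U_i$ by $U_i+\HH_0^\perp$, and put $U_i=\HH$ for $i>3$. The gap is unchanged, and the reflectors do not move the component in $\HH_0^\perp$. So \eqref{e:equiv} fails for this $m$-tuple.
\end{proof}

\begin{remark}
In every counterexample to \eqref{e:equiv}, the sum $N_1+\dots+N_m$ is not closed (Proposition~\ref{p:closed}), and any two of the subspaces are at distance zero (Theorem~\ref{t:two}). We do not classify all counterexamples.
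\end{remark}

\section{Circumcenter mappings induced by affine combinations}\label{s:aff}

We finally relax the condition $\cS\subseteq\Omega$. A \emph{scheme} is a nonempty finite set $\Sigma$ of elements of $\RR[G_m]$, each with coefficient sum $1$. For any subspaces $U_1,\dots,U_m$, it defines the set of operators
\[
\cS_\Sigma=\Big\{x\mapsto\sum_ga_g\,gx\ \Big|\ a\in\Sigma\Big\}\subseteq\aff\Omega .
\]
Compositions of projectors, of relaxed projectors, and of Douglas--Rachford operators are all of this form. Let $W$ be the smallest set of reduced words that contains $1$ and all words occurring in $\Sigma$, and that is closed under deleting the leftmost letter. Put $n=\card W$.

In the proof below we restrict to the span of finitely many points of an orbit. This device is familiar from noncommutative Positivstellens\"atze; see \cite{HMP}.

\begin{theorem}\label{t:scheme}
For a scheme $\Sigma$, the following are equivalent:
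\begin{enumerate}
\item $\CC{\cS_\Sigma}$ is proper for all closed affine subspaces with zero gap, in every real Hilbert space.
\item $\CC{\cS_\Sigma}$ is proper for all linear subspaces $U_1,\dots,U_m$ of $\RR^n$.
\end{enumerate}
If $m=2$, they are also equivalent to:
\begin{enumerate}[start=3]
\item $\CC{\cS_\Sigma}$ is proper for all linear subspaces $U_1,U_2$ of $\RR^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (i) implies (ii) and (iii). Note that properness for all linear subspaces of $\RR^d$ implies the same in every space $E$ of smaller dimension. Indeed, if $E\subseteq\RR^d$, then reflectors in linear subspaces of $E$ leave $E$ invariant.

(ii)$\Rightarrow$(i): Assume that $\delta=0$, and let $x\in\HH$. By Theorem~\ref{t:suff}, the set $\{wx\mid w\in W\}$ has a circumcenter. After a translation, we may assume that it is $0$. Define
\[
E=\spn\{wx\mid w\in W\},\qquad E_i=\spn\{wx-s_iwx\mid w\in W,\ s_iw\in W\},\qquad V_i=E\cap E_i^\perp .
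\]
Let $w,s_iw\in W$ and $v=wx-s_iwx$. Since $\norm{wx}=\norm{s_iwx}$, the midpoint $\Pro_{U_i}(wx)$ of these two points is orthogonal to $v$. Since $v\in N_i$, all of $U_i$ is orthogonal to $v$. This proves that $U_i\subseteq E_i^\perp$.

It follows that $\Pro_{U_i}(wx)\in V_i$ and $wx-\Pro_{U_i}(wx)\in E_i\subseteq V_i^\perp$. Hence $\R_{V_i}(wx)=s_iwx$ whenever $w,s_iw\in W$. By induction on the length of $w$, the points $wx$ with $w\in W$ do not change when every $U_i$ is replaced by $V_i$. The set $\cS_\Sigma(x)$ does not change either. The $V_i$ are linear subspaces of $E$, and $\dim E\leq n$. So this set has a circumcenter by (ii).

(iii)$\Rightarrow$(ii): We use Jordan's classical decomposition of two projectors $P_1,P_2$ on $\RR^n$. If $e$ is an eigenvector of $P_1+P_2$, then $\spn\{e,P_1e\}=\spn\{e,P_2e\}$ is invariant under both projectors, and so is its orthogonal complement. By induction, $\RR^n$ is an orthogonal sum of invariant subspaces of dimension at most two. In each summand, (iii) provides a point equidistant from the corresponding components of the points of $\cS_\Sigma(x)$. The sum of these points is equidistant from $\cS_\Sigma(x)$, and Lemma~\ref{l:circ} applies.
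\end{proof}

In particular, the properness assertions of \cite[Propositions~4.12, 4.13, 5.1, 5.3, and~5.4]{BOW} remain true for all closed affine subspaces with zero gap. The planar test also produces further families.

\begin{example}
Assume that $m=2$ and $\delta=0$, and write $P_i=\Pro_{U_i}$. Let $j,k,j',k'$ be nonnegative integers with $j+k=j'+k'$. Then $\CC{\cS}$ is proper for
\[
\cS=\big\{P_1(P_2P_1)^j,\ (P_1P_2)^{k+1},\ P_2(P_1P_2)^{j'},\ (P_2P_1)^{k'+1}\big\}.
\]
\end{example}
\begin{proof}
By Theorem~\ref{t:scheme}, we may assume that $U_1$ and $U_2$ are linear subspaces of $\RR^2$. If $P_1$ and $P_2$ commute, then all four operators are orthogonal projectors, and $x/2$ is equidistant from $\cS(x)$.

Otherwise $U_i=\RR a_i$ for linearly independent unit vectors $a_1,a_2$. Put $\gamma=\innp{a_1,a_2}$ and $\xi_i=\innp{x,a_i}$. The four points are
\[
\gamma^{2j}\xi_1a_1,\qquad\gamma^{2k+1}\xi_2a_1,\qquad\gamma^{2j'}\xi_2a_2,\qquad\gamma^{2k'+1}\xi_1a_2 .
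\]
On each line, the product of the two coefficients is $c=\gamma^{2(j+k)+1}\xi_1\xi_2$. Choose $p\in\RR^2$ such that $2\innp{p,a_i}$ is the sum of the two coefficients on $U_i$, for $i=1,2$. Then each of the four points $y$ satisfies $\norm y^2-2\innp{p,y}+c=0$, so $p$ is equidistant from them.
\end{proof}

\end{document}
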